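# Asymptotic Equivalence of Ordered Responses and White Noise at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the points of a uniform random design in Gaussian regression are discarded and only their order is kept. Brown and Low observed that information is lost. We identify the experiment that remains when the regression function is the quantile function of a density on $[0,1]$ which is bounded below and lies in a Hölder ball of order $\alpha\in(1/2,1]$. The ordered responses are then globally asymptotically equivalent to white noise with drift, uniformly in the known noise level $\sigma\in[0,\infty)$. If $\sigma\to0$ or $\sigma\to\infty$, the drift is given by a single formula, which joins Nussbaum's model for density estimation to the Brown–Low model for regression. For fixed $\sigma>0$ this formula fails, and a drift is obtained from Nash's embedding theorem. At every positive noise level, the testing distance between two parameters is asymptotically determined by their Gaussian Hellinger–Kantorovich distance. The noise is asymptotically harmless if and only if $\sigma=o(n^{-1/(2\alpha)})$.

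*Key words and phrases.* Le Cam distance, concomitants of order statistics, Hellinger–Kantorovich distance, Poincaré inequality.

**Introduction.** This paper shows that, under conditions, a regression whose design is known only through its order is again asymptotically a white noise problem, but with a new drift. The observations are
$$Y_i=f(U_{(i)})+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{0.1}$$
where $U_{(1)}<\dots<U_{(n)}$ are *unobserved* uniform order statistics. Brown and Low (1996, Remark 5.3) asked whether (0.1) is asymptotically equivalent to the regression with observed design, and found that in general it is not. We ask what it is equivalent to.

Let $f$ be the quantile function of a density $p$. At $\sigma=0$, (0.1) is a sorted sample from $p$, which Nussbaum (1996) showed to be equivalent to white noise with drift $2\sqrt p$. For large $\sigma$ it resembles equidistant regression, for which the Brown–Low drift is $f/\sigma$. These two equivalence theorems thus describe the two ends of one family of experiments.

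Assume that $p$ is bounded below on $[0,1]$ and lies in a Hölder ball of order $\alpha\in(1/2,1]$, and that $\sigma=\sigma_n$ is known. We prove the following.

1. Uniformly in $\sigma\ge0$, (0.1) is asymptotically equivalent to white noise of level $n^{-1/2}$ with a drift depending on $p$, $\sigma$ and $n$ (Theorem 5.2).
2. If $\sigma_n\to0$ or $\sigma_n\to\infty$, the drift may be taken to be the complex function
$$2\sqrt q\,\exp\Big(\frac{\mathrm i\sigma q'}{2q}\Big),$$
where $q$ is the density that the map $x\mapsto x+\sigma^2q'(x)/q(x)$ carries to $p$ (Theorem 4.1). For fixed $\sigma>0$ this drift is wrong (Remark 5.1). The one we find there is not explicit, but it does not require monotonicity of $f$ (Theorem 5.1).
3. Noisy order statistics are asymptotically as informative as the exact sample if and only if $n\sigma_n^{2\alpha}\to0$. In the wider range $n\sigma_n^{4\alpha}\to0$, they are equivalent to a linear inverse problem for $\sqrt p$ (Corollaries 4.1 and 4.2).
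4. Uniformly in $\sigma>0$, the testing distance between two densities is asymptotically a function of an unbalanced transport cost between them (Theorem 5.3).

The $Y_i$ are known as concomitants of order statistics. Bhattacharya (1976) found the weak limit of their partial sums, and Yang (1981) studied linear statistics in them. Estimators which ignore the positions of a random design are analyzed in Cai and Brown (1999). See also Kumar (2015). These are limit theorems and risk bounds for particular procedures.

Equivalence for an *observed* random design is due to Brown and Low (1996), Brown, Cai, Low and Zhang (2002) and Reiß (2008). Remark 2.7 of the last paper points to the $n^{-1/2}$ fluctuation of the order statistics as the obstacle to treating such a design as equidistant. For refinements of the case $\sigma=0$, see Ray and Schmidt-Hieber (2018). We know of no earlier equivalence theorem for (0.1) in which both sources of randomness matter.

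The cost in item 4 is a function of the Gaussian Hellinger–Kantorovich distance of Liero, Mielke and Savaré (2018). The associated length metric, also called Wasserstein–Fisher–Rao, was found independently by Kondratyev, Monsaingeon and Vorotnikov (2016) and by Chizat, Peyré, Schmitzer and Vialard (2018). The polar form of our drift mirrors the cone construction of that theory. Jaffe, Yang, García Trillos and Sen (2026) use the same geometry to study the tradeoff between variance and sensitivity of estimators. Here it arises as the testing distance of an experiment.

Part 1 describes the experiments, constructs the drift and collects facts about Le Cam's distance. Part 2 contains the theorems, first for small or large noise and then for noise of constant order. The main step is Theorem 4.2. It writes (0.1) as the ordered responses of a different regression, chosen so that its design can be simulated from the responses.

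## Part 1. Background.

**1. Ordered responses.** In (0.1) the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design. Denote the experiment by $\mathscr R_{n,\sigma}$. A design with known continuous c.d.f. $H$ reduces to the uniform case on composing the regression function with $H^{-1}$. Two parameter spaces will be used. In both, $0<\alpha\le1$ and $B>1$.

EXAMPLE 1.1. $\Theta=\Theta_{\alpha,B}$ is the set of densities $p$ on $[0,1]$ with
$$p\ge1/B,\qquad |p(x)-p(y)|\le B|x-y|^\alpha.$$
Here $f$ is the quantile function of $p$, and $P_p$ is the law of $(Y_1,\dots,Y_n)$. Note that $p\le1+B$.

EXAMPLE 1.2. $\mathscr F_{\alpha,B}$ is the set of differentiable $f:[0,1]\to\mathbb R$ with $|f|\le B$, $|f'|\le B$ and $|f'(s)-f'(t)|\le B|s-t|^\alpha$. Since $f'=1/(p\circ f)$ for a quantile function, Example 1.1 is contained in Example 1.2 with a larger $B$.

The parameter space is $\Theta$ unless another is named. Constants $C$ and $O(\cdot)$ terms depend only on $\alpha$ and $B$, except that in Section 5 they may also depend on a fixed limit or bound for $\sigma_n$. The norm $\|\cdot\|$ is that of $L^2[0,1]$. We put $e_0=1$ and $e_k(x)=\sqrt2\cos\pi kx$ for $k\ge1$.

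**2. White noise.** For a family of drifts $\psi=(\psi_p)$, let $\mathscr G_n(\psi)$ be the experiment
$$dZ(x)=\psi_p(x)\,dx+n^{-1/2}\,dW(x),\qquad 0\le x\le1.\tag{2.1}$$
If the drift is complex, the real and imaginary parts of $W$ are independent standard Brownian motions. Families related by a real linear isometry give equivalent experiments, so we may allow drifts in any separable real Hilbert space.

Write $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$ and $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. For two drifts with $d=\sqrt n\|\psi_0-\psi_1\|$,
$$\mathrm{TV}=2\Phi(d/2)-1\le d,\qquad \mathrm{Aff}=e^{-d^2/8}.\tag{2.2}$$

The density $q$ in the next lemma is one step, of length $\sigma^2$, of the scheme of Jordan, Kinderlehrer and Otto (1998) for the heat equation. We construct it directly because we need estimates that are uniform in $\sigma$.

LEMMA 2.1. *For $p\in\Theta$ and $\sigma>0$ there is a unique positive density $q\in C^2[0,1]$ such that*
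$$T(x)=x+\tau(x),\qquad \tau=\sigma^2q'/q,$$
*is an increasing bijection of $[0,1]$ carrying $q$ to $p$. Put $m=\tau/\sigma$. Then $1/B\le q\le1+B$ and $m(0)=m(1)=0$. The $\alpha$-Hölder constants of $q$ and $m$ are at most $C$, and*
$$\|m\|_\infty+\|\tau'\|_\infty\le C(\sigma\wedge1)^\alpha.\tag{2.3}$$

PROOF. Let $Q$ be the c.d.f. of $q$, and put $\rho=q\circ Q^{-1}$. Then $(Q^{-1})'=1/\rho$ and $\rho'=(q'/q)\circ Q^{-1}$. The requirement $T=f\circ Q$ reads $f=Q^{-1}+\sigma^2\rho'$, that is,
$$\sigma^2\rho''+1/\rho=f',\qquad \rho'(0)=\rho'(1)=0.\tag{2.4}$$
Conversely, a positive solution of (2.4) has $\int1/\rho=1$, and so defines $Q$ and $q$.

Now (2.4) is the Euler equation of the strictly convex functional $\int(\sigma^2\rho'^2/2-\log\rho+f'\rho)$ on the positive functions in $H^1$. Since $1/f'$ takes values in $[1/B,1+B]$, truncating $\rho$ to this interval does not increase the functional. Hence a unique positive solution exists, and it takes values in this interval.

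Extend $\rho$ and $f'$ to even functions of period 2. The equation persists. Given $h$, at a point $t$ maximizing $\rho(t+h)-\rho(t)$ we have
$$0\ge\sigma^2\{\rho''(t+h)-\rho''(t)\}=f'(t+h)-f'(t)+\frac{\rho(t+h)-\rho(t)}{\rho(t)\rho(t+h)}.$$
Thus $\rho$ has Hölder constant at most $C$. By (2.4), so does $\sigma^2\rho''$. For $\sigma\le1$, Taylor's formula now gives in turn
$$\sigma^2\rho''(t)=\rho(t+\sigma)-2\rho(t)+\rho(t-\sigma)+O(\sigma^\alpha)=O(\sigma^\alpha),$$
$$\sigma\rho'(t)=\rho(t+\sigma)-\rho(t)+O(\sigma^\alpha)=O(\sigma^\alpha).$$
For $\sigma>1$, (2.4) gives $|\sigma^2\rho''|+|\sigma^2\rho'|\le C$. Since $m=\sigma\rho'\circ Q$ and $\tau'=(\sigma^2\rho''\rho)\circ Q$, (2.3) follows.

The Hölder bound for $q=\rho\circ Q$ is clear. That for $m$ follows from $|m(x)-m(y)|\le C(\sigma\wedge1)^\alpha\min(1,|x-y|/\sigma)$. $\square$

Define
$$\psi^\sigma_p=2\sqrt q\,e^{\mathrm im/2}\quad(\sigma>0),\qquad \psi^0_p=2\sqrt p.\tag{2.5}$$

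**3. Statistical equivalence.** The deficiency of $(P_\theta)$ with respect to $(P'_\theta)$ is $\inf_K\sup_\theta\mathrm{TV}(KP_\theta,P'_\theta)$, where $K$ ranges over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies, and asymptotic equivalence means $\Delta\to0$. Risks for uniformly bounded losses then transfer between the experiments, uniformly in $\theta$; see Le Cam (1986).

Kernels decrease $\mathrm{TV}$ and increase $\mathrm{Aff}$. It follows that, for any pair of parameters, the values of $\mathrm{TV}$ in two experiments differ by at most $2\Delta$, and those of $\mathrm{Aff}$ by at most $3\sqrt\Delta$.

We use one earlier equivalence theorem. Since order statistics are sufficient, it may be stated as follows.

THEOREM 3.1 [Nussbaum (1996)]. *If $\alpha>1/2$, then $\Delta(\mathscr R_{n,0},\mathscr G_n(\psi^0))\to0$.*

The following sample splitting device is also taken from that paper.

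LEMMA 3.2. *Let $\mathscr E_1,\mathscr E_2,\mathscr E_1',\mathscr E_2'$ have a common parameter space, with subsets $N_1,\dots,N_J$. Suppose that $\Delta(\mathscr E_k,\mathscr E_k')\le\eta$ on each $N_j$, for $k=1,2$. Suppose also that each of $\mathscr E_1$ and $\mathscr E_2'$ has a statistic $\hat\jmath$ with $\sup_\theta P_\theta(\theta\notin N_{\hat\jmath})\le\eta$. Then $\Delta(\mathscr E_1\otimes\mathscr E_2,\mathscr E_1'\otimes\mathscr E_2')\le4\eta$.*

PROOF. Keep the first factor, compute $\hat\jmath$ from it, and apply a kernel for $N_{\hat\jmath}$ to the second. This works in both directions and gives $\Delta(\mathscr E_1\otimes\mathscr E_2,\mathscr E_1\otimes\mathscr E_2')\le2\eta$. Then keep the second factor and transform the first. $\square$

## Part 2. Equivalence results.

**4. Small or large noise.** Throughout this section $1/2<\alpha\le1$.

THEOREM 4.1. *If $\sigma_n\to0$ or $\sigma_n\to\infty$, then $\Delta(\mathscr R_{n,\sigma_n},\mathscr G_n(\psi^{\sigma_n}))\to0$ on $\Theta_{\alpha,B}$.*

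REMARK 4.1. The condition $\alpha>1/2$ cannot be dropped. Brown and Zhang (1998) showed that at smoothness $1/2$ the conclusion already fails for $\sigma_n=0$. We do not claim that the condition is necessary for every sequence $\sigma_n$.

For $\sigma>0$, take $q$ and $m$ from Lemma 2.1. Let $\mathscr P_{n,\sigma}$ be the experiment of $n$ independent pairs
$$X_i\sim q,\qquad V_i=m(X_i)+\varepsilon_i.\tag{4.1}$$
We have $X_i+\sigma V_i=T(X_i)+\sigma\varepsilon_i$ and $T=f\circ Q$. These variables, listed in the order of the $X_i$, therefore have law $P_p$. So $\mathscr R_{n,\sigma}$ is a reduction of $\mathscr P_{n,\sigma}$. The next theorem bounds the loss.

THEOREM 4.2. *For all $n\ge1$ and $\sigma>0$,*
$$\Delta(\mathscr R_{n,\sigma},\mathscr P_{n,\sigma})\le C\min(\sigma^{\alpha-1/2},\sigma^{-1}).$$

REMARK 4.2. The randomization is simple. Let $S=\{0<x_1<\dots<x_n<1\}$, and let $\mu_y$ be $N(y,\sigma^2I)$ conditioned on $S$. Given $Y$, draw $X^*$ from $\mu_Y$ and report the pairs $(X_i^*,(Y_i-X_i^*)/\sigma)$ in random order.

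The proof requires a Poincaré inequality for $\mu_y$. The one which follows from convexity of $S$ has constant $\sigma^2$ and is too weak. We need the additional rigidity that comes from the ordering.

For $x\in S$, put $x_0=0$, $x_{n+1}=1$ and
$$d_i=x_{i+1}-x_{i-1},\qquad w_i=d_i^{-2}\,\mathbf 1\{d_i(|y_i-x_{i-1}|+d_i)\le\sigma^2\}.$$
Note that $w_i$ does not depend on $x_i$. Define the symmetric matrix $M=M(x,y)$ by
$$\langle Mz,z\rangle=\sigma^{-2}\sum_{i=1}^nz_i^2+\sum_{i=1}^nw_i(z_i-z_{i-1})^2,\qquad z_0=0.\tag{4.2}$$

LEMMA 4.3. *There is an absolute constant $C$ such that, for every $y\in\mathbb R^n$ and every Lipschitz function $g$ on $S$,*
$$\operatorname{Var}_{\mu_y}g\le C\int\langle M^{-1}\nabla g,\nabla g\rangle\,d\mu_y.$$

PROOF. We retain the second derivative term in Bochner's formula and use it one coordinate at a time, as in Ledoux (2001) and Klartag (2009).

Fix a smooth convex $\kappa\ge0$ whose zero set is $[0,\infty)$. Let $E_k$ denote expectation under the probability on $\mathbb R^n$ with density proportional to $e^{-H_k}$, where
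$$H_k(x)=\frac{|x-y|^2}{2\sigma^2}+\sum_{i=1}^{n+1}\kappa(k(x_i-x_{i-1})).$$
These probabilities converge to $\mu_y$ in total variation as $k\to\infty$. For $u\in C_c^\infty(\mathbb R^n)$, put
$$\mathcal Lu=\sum_i\partial_i^2u-\langle\nabla H_k,\nabla u\rangle,\qquad h_i=\partial_iu-\partial_{i-1}u,\qquad c_i=k^2\kappa''(k(x_i-x_{i-1})),$$
with $\partial_0u=0$. Bochner's formula gives
$$\begin{aligned}E_k(\mathcal Lu)^2&=E_k\big[\|\nabla^2u\|_{\rm HS}^2+\langle\nabla^2H_k\nabla u,\nabla u\rangle\big]\\&\ge E_k\Big[\sigma^{-2}|\nabla u|^2+\sum_{i=1}^n\big\{c_ih_i^2+\tfrac12(\partial_ih_i)^2\big\}\Big].\end{aligned}\tag{4.3}$$

Fix $i$. Fix the coordinates other than $x_i$, in increasing order in $(0,1)$, and suppose that $w_i>0$ and $d_i\ge1/k$. Let $x_i$ vary over $J=[x_{i-1}-1/k,\,x_{i+1}]$, which has length at most $2d_i$. Since $\int_Jc_i\,dx_i=k|\kappa'(-1)|$,
$$\begin{aligned}d_i^{-2}\int_{x_{i-1}}^{x_{i+1}}h_i^2\,dx_i\le d_i^{-1}\max_Jh_i^2&\le2k\min_Jh_i^2+4\int_J(\partial_ih_i)^2dx_i\\&\le C\int_J\{c_ih_i^2+(\partial_ih_i)^2\}\,dx_i.\end{aligned}$$
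Because $w_i>0$, the oscillation of $H_k$ on $J$ is at most $2+\kappa(-1)$. We may therefore insert the weight $e^{-H_k}$ in the first and last integrals, at the price of an absolute factor.

Let $M_k$ be given by (4.2) with $w_i\mathbf 1\{x\in S,\ d_i\ge1/k\}$ in place of $w_i$. Integrate over the other coordinates, sum over $i$ and use (4.3). This gives
$$E_k\langle M_k\nabla u,\nabla u\rangle\le CE_k(\mathcal Lu)^2.$$
Extend $g$ to a bounded Lipschitz function on $\mathbb R^n$. Then
$$(E_k[g\mathcal Lu])^2=(E_k\langle\nabla g,\nabla u\rangle)^2\le C\,E_k\langle M_k^{-1}\nabla g,\nabla g\rangle\,E_k(\mathcal Lu)^2.$$
The functions $\mathcal Lu$, $u\in C_c^\infty$, are dense in the mean zero subspace of $L^2(e^{-H_k})$ [Cordero-Erausquin, Fradelizi and Maurey (2004)]. Hence the variance of $g$ under $E_k$ is at most $CE_k\langle M_k^{-1}\nabla g,\nabla g\rangle$. Let $k\to\infty$, using $M_k^{-1}\le\sigma^2I$ and $M_k\to M$ on $S$. $\square$

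PROOF OF THEOREM 4.2. Sort the pairs (4.1) and relabel them. Then $\mathscr P_{n,\sigma}$ amounts to observing $X\in S$ and $Y_i=T(X_i)+\sigma\varepsilon_i$. The conditional law $\nu_y$ of $X$ given $Y=y$ has $\mu_y$-density proportional to $e^\Lambda$, where
$$\Lambda(x)=\sum_i\Big\{\log q(x_i)-\frac{(y_i-T(x_i))^2}{2\sigma^2}+\frac{(y_i-x_i)^2}{2\sigma^2}\Big\}.$$
The identity $q'/q=\tau/\sigma^2$ removes the systematic part of the gradient. At $(X,Y)$,
$$\partial_i\Lambda=\frac{\tau+(Y_i-T)(1+\tau')-(Y_i-X_i)}{\sigma^2}=\frac{\varepsilon_i\,\tau'(X_i)}{\sigma}.\tag{4.4}$$

With $g=(d\nu_y/d\mu_y)^{1/2}$ we have $\mathrm{TV}^2(\nu_y,\mu_y)\le1-\mathrm{Aff}^2(\nu_y,\mu_y)=\operatorname{Var}_{\mu_y}g$. The error of the randomization in Remark 4.2 is $E\,\mathrm{TV}(\nu_Y,\mu_Y)$. By Lemma 4.3, its square is at most
$$C\,E\langle M^{-1}\nabla\Lambda,\nabla\Lambda\rangle,\tag{4.5}$$
where the expectation is under the true law of $(X,Y)$.

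Put $b_j=|\varepsilon_j|+\|m\|_\infty+2$, and call $j$ *regular* if $b_jd_j\le\sigma$. We have $|Y_j-X_{j-1}|\le\sigma|\varepsilon_j|+\sigma\|m\|_\infty+d_j$, so $w_j=d_j^{-2}$ for every regular $j$. Let $\tilde M\le M$ be obtained by keeping only the weights with regular index.

The matrix $\tilde M$ depends only on $X$ and the $|\varepsilon_j|$. Averaging over the signs of the $\varepsilon_j$ and using (4.4), we find that (4.5) is at most
$$C\sigma^{-2}\|\tau'\|_\infty^2\sum_iE[\varepsilon_i^2(\tilde M^{-1})_{ii}].\tag{4.6}$$
We claim that
$$E[\varepsilon_i^2(\tilde M^{-1})_{ii}]\le C(\sigma\wedge1)/n.\tag{4.7}$$
Recall that $(\tilde M^{-1})_{ii}=\sup_zz_i^2/\langle\tilde Mz,z\rangle\le\sigma^2$. This proves (4.7) when $\sigma\le1/n$.

For $1/n<\sigma\le1$, take a block $I\ni i$ of $\ell=\lceil n\sigma\rceil$ consecutive indices. If all of them are regular, then
$$z_i^2\le\frac2\ell\sum_Iz_j^2+2\Big(\sum_I|z_j-z_{j-1}|\Big)^2\le\Big(\frac{2\sigma^2}\ell+2\sum_Id_j^2\Big)\langle\tilde Mz,z\rangle.$$
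Otherwise $\sigma^2\le\sum_Ib_j^2d_j^2$. In both cases,
$$(\tilde M^{-1})_{ii}\le2\sigma^2/\ell+\sum_Ib_j^2d_j^2.$$
The $d_j$ are independent of the errors, and $Ed_j^2\le C/n^2$ because $q\ge1/B$. This gives (4.7).

For $\sigma>1$, use all $n$ indices and $z_0=0$. The same argument gives $(\tilde M^{-1})_{ii}\le\sum_{j=1}^nb_j^2d_j^2$, and again (4.7) follows.

By (2.3) and (4.7), the quantity (4.6) is at most $C\sigma^{-2}(\sigma\wedge1)^{2\alpha+1}$. $\square$

It remains to treat (4.1), in which the design density is part of the parameter. The Haar comparison in the next proof follows ideas of Brown, Cai, Low and Zhang (2002) and Reiß (2008).

LEMMA 4.4. *Let $(q,m)$ range over all pairs with $q\in\Theta_{\alpha,B}$, $m(0)=0$ and $|m(x)-m(y)|\le B|x-y|^\alpha$. Then (4.1) is asymptotically equivalent to $\mathscr G_n(2\sqrt q\,e^{\mathrm im/2})$.*

PROOF. Let $\delta=n^{-\gamma}$, where $1/4<\gamma<\alpha/(2\alpha+1)$. First restrict to the neighborhood $\|q-q_0\|_\infty\le\delta$, $\|m-m_0\|_\infty\le\delta$ of a known parameter $(q_0,m_0)$. Put $b=m-m_0$.

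Let $\nu$ be a measure of mass $n$ on $[0,1]$, and let $I$ be a dyadic interval with halves $I_1,I_2$. Put $N_k=\nu(I_k)$, and let $\bar b_k$ be the $\nu$-average of $b$ on $I_k$. Define
$$\beta_I(\nu)=c\,(\bar b_1-\bar b_2),\qquad c=(N_1^{-1}+N_2^{-1})^{-1/2},$$
with $c=\beta_I=0$ if $N_1N_2=0$. Define also $\beta_*(\nu)=n^{-1/2}\int b\,d\nu$. These are the coefficients of $b$ in the orthonormal Haar basis of $L^2(\nu)$, padded with zeros.

Given $X$, the responses are thus equivalent to observing the sequence $\beta(\nu_n)$ with independent $N(0,1)$ errors, where $\nu_n$ puts unit mass at each $X_i$. In the same way, $\mathscr G_n(\sqrt{q_0}\,b)$ is equivalent to observing $\beta(\nu')$ with such errors, where $\nu'=nq_0\,dx$.

Let primes refer to $\nu'$ and unprimed quantities to $\nu_n$. Let $\omega_I$ be the oscillation of $b$ on $I$. The function $c$ is 1-Lipschitz in each $\sqrt{N_k}$, and $c\le\sqrt{N_k}$. Therefore
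$$|\beta_I(\nu_n)-\beta_I(\nu')|\le\sum_{k=1,2}\Big\{\sqrt{N_k}\,|\bar b_k-\bar b_k'|+\omega_I\big|\sqrt{N_k}-\sqrt{N_k'}\big|\Big\}.$$
Given $N_k\ge1$, the average $\bar b_k$ has variance at most $\omega_I^2/N_k$, and its mean is within $C\delta\omega_I$ of $\bar b_k'$. Also,
$$E\big(\sqrt{N_k}-\sqrt{N_k'}\big)^2\le E(N_k-N_k')^2/N_k'\le C(1+n|I|\delta^2).$$
So the mean squared difference for $\beta_I$ is at most $C\omega_I^2(1+n|I|\delta^2)$. For $\beta_*$ it is at most $\delta^2+n\delta^4$. Summing,
$$\begin{aligned}E|\beta(\nu_n)-\beta(\nu')|_{\ell^2}^2&\le C\sum_{j\ge0}(2^j+n\delta^2)\min(\delta^2,2^{-2j\alpha})\\&\le C\{\delta^{2-1/\alpha}+n\delta^4(1+\log n)\}\to0.\end{aligned}$$

By (2.2), applied conditionally on $X$, the local experiment is asymptotically equivalent to $X$ together with an *independent* observation from $\mathscr G_n(\sqrt{q_0}\,b)$. By Theorem 3.1, it is then asymptotically equivalent to $\mathscr G_n(2\sqrt q+\mathrm i\sqrt{q_0}\,b)$. This drift differs from $2\sqrt q\,e^{\mathrm ib/2}$ by $O(\delta^2)=o(n^{-1/2})$. Multiplication by the known function $e^{\mathrm im_0/2}$ is an isometry. This proves local equivalence, uniformly in $(q_0,m_0)$.

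Now split each experiment into independent factors with sample sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The local result holds for the factors with the same $\delta$. As centers, take a finite $n^{-1}$-net of the parameter space in the supremum norm.

Use bins with width of order $n^{-1/(2\alpha+1)}$. The histogram of the $X_i$, the bin averages of the $V_i$ and the bin averages of $dZ$ estimate $q$, $m$ and $2\sqrt q\,e^{\mathrm im/2}$, respectively. By Bernstein's inequality and Gaussian tail bounds, their supremum errors are $O(n^{-\alpha/(2\alpha+1)}\log n)=o(\delta)$, with probability tending to one uniformly.

Choose the center that fits the estimate best. In the white noise case, closeness of the drifts gives $q-q_0=o(\delta)$ and $e^{\mathrm i(m-m_0)/2}=1+o(\delta)$ uniformly. Since $m-m_0$ is continuous and vanishes at 0, it too is $o(\delta)$. Lemma 3.2 completes the proof. $\square$

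PROOF OF THEOREM 4.1. By Lemma 2.1, the pairs $(q,m)$ arising from all $p\in\Theta$ and all $\sigma>0$ lie in a single class of the kind in Lemma 4.4. Combine that lemma with Theorem 4.2. For indices with $\sigma_n=0$, use Theorem 3.1. $\square$

For moderately small noise the drift can be made linear in $\sqrt p$.

COROLLARY 4.1. *If $n\sigma_n^{4\alpha}\to0$, then $\mathscr R_{n,\sigma_n}$ is asymptotically equivalent to observing*
$$z_k=\frac{2\langle\sqrt p,e_k\rangle}{\sqrt{1+\pi^2k^2\sigma_n^2}}+\frac{\xi_k}{\sqrt n},\qquad k\ge0,\tag{4.8}$$
*where the $\xi_k$ are i.i.d. $N(0,1)$.*

PROOF. We may assume $0<\sigma\le1$. Let $A=1-\sigma^2d^2/dx^2$ with Neumann boundary conditions, so that (4.8) has drift $2A^{-1/2}\sqrt p$. Put $r=\sqrt q$, which lies in the domain of $A$.

Since $m=2\sigma r'/r$, (2.3) gives $\psi_p^\sigma=2(r+\mathrm i\sigma r')+O(\sigma^{2\alpha})$. For every real $\varphi\in H^1$ we have $\|\varphi+\mathrm i\sigma\varphi'\|=\|A^{1/2}\varphi\|$. By Theorem 4.1 and (2.2), it therefore suffices to prove
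$$\|A^{-1/2}(Ar-\sqrt p)\|\le C\sigma^{2\alpha}.\tag{4.9}$$

From $(p\circ T)T'=q$ and $\tau'/2=\sigma^2r''/r-m^2/4$ we obtain
$$\sqrt p\circ T=r(1+\tau')^{-1/2}=Ar+O(\sigma^{2\alpha}).$$
Also $|r\circ T-r|\le\|r'\|_\infty\|\tau\|_\infty\le C\sigma^{2\alpha}$. In particular, $u=\sqrt p-r$ is $O(\sigma^\alpha)$.

Put $w(x)=\int_x^{T(x)}u$. Then $w(0)=w(1)=0$, $w=O(\sigma^{1+2\alpha})$ and
$$Ar-\sqrt p=u\circ T-u+O(\sigma^{2\alpha})=w'+O(\sigma^{2\alpha}).$$
Finally, $|\langle w',\varphi\rangle|=|\langle w,\varphi'\rangle|\le\sigma^{-1}\|w\|\,\|A^{1/2}\varphi\|$ for $\varphi\in H^1$. Hence $\|A^{-1/2}w'\|\le\|w\|/\sigma$, and (4.9) follows. $\square$

COROLLARY 4.2. *The experiments $\mathscr R_{n,\sigma_n}$ and $\mathscr R_{n,0}$ are asymptotically equivalent if and only if $n\sigma_n^{2\alpha}\to0$.*

PROOF. The preceding proof shows that $\psi^\sigma_p-2\sqrt p=O(\sigma^\alpha)$, which gives sufficiency.

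Suppose that $n\sigma_n^{2\alpha}\ge c>0$ along a subsequence, and put $s=(c/n)^{1/(2\alpha)}\le\sigma_n$. Let
$$p_0=1,\qquad \sqrt{p_1}=\sqrt{1-a^2}+ae_k,\qquad k=\lceil1/s\rceil,\quad a=\eta s^\alpha.$$
For a small fixed $\eta>0$ and large $n$, we have $p_1\in\Theta$. At noise level 0, the quantity $d^2$ in (2.2) tends to $4\eta^2c$. At noise level $s$ it tends to $4\eta^2c/(1+\pi^2)$, by (4.8). Raising the noise level from $s$ to $\sigma_n$ is a randomization, so it can only decrease $\mathrm{TV}$ further. $\square$

For Lipschitz densities, then, the order statistics tolerate noise of any size $o(n^{-1/2})$, although their spacings are of order $1/n$.

**5. Noise of constant order.** In this case the fluctuations of the design can be linearized. Let $W^0$ be a Brownian bridge independent of $W$. The noise in (5.1) corresponds to the weak limit found by Bhattacharya (1976).

THEOREM 5.1. *Let the parameter space be $\mathscr F_{\alpha,B}$ with $0<\alpha\le1$, and let $\sigma_n\to\sigma\in(0,\infty)$. Then $\mathscr R_{n,\sigma_n}$ is asymptotically equivalent to observing*
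$$dZ(t)=f(t)\,dt+n^{-1/2}\{f'(t)W^0(t)\,dt+\sigma_n\,dW(t)\}.\tag{5.1}$$
*It is also asymptotically equivalent to $\mathscr G_n(\psi^{(n)})$ for some families of drifts $\psi^{(n)}$.*

PROOF. As in Brown and Low (1996), sufficiency of the increments over the intervals $((i-1)/n,i/n]$ shows that (0.1) is exactly equivalent to
$$dZ(t)=f(U_{(\lceil nt\rceil)})\,dt+\sigma_nn^{-1/2}dW(t).\tag{5.2}$$
The quantile process $\sqrt n(U_{(\lceil nt\rceil)}-t)$ converges in law to $W^0$ in $L^2[0,1]$. Couple the two so that the convergence holds in probability. By Taylor's formula and $E|U_{(\lceil nt\rceil)}-t|^{2+2\alpha}\le Cn^{-1-\alpha}$,
$$\sup_f\big\|\sqrt n\{f(U_{(\lceil n\,\cdot\,\rceil)})-f\}-f'W^0\big\|\to0\quad\text{in probability}.$$
Apply (2.2) conditionally on the coupling, and use $\mathrm{TV}\le1$. This proves the first assertion.

Let $\Pi_k$ be the projection onto the span of $e_0,\dots,e_k$. Then $(\Pi_kf)'$ is a partial sum of the sine series of $f'$. The functions $f'$ form a relatively compact subset of $L^2$, and so
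$$\eta_k^2:=\sup_fE\big\|f'W^0-\Pi_k\{(\Pi_kf)'W^0\}\big\|^2\to0\qquad(k\to\infty).$$
Replace $f'W^0$ in (5.1) by $\Pi_k\{(\Pi_kf)'W^0\}$. This costs at most $\eta_k/\sigma_n$ in total variation.

The resulting experiment has two independent factors. One is white noise with drift $(f-\Pi_kf)/\sigma_n$. The other consists of the first $k+1$ coefficients. For fixed $k$, we may replace $\sigma_n$ by $\sigma$ in this factor at a cost $o(1)$. It then becomes
$$z\sim N(\theta,\Sigma(\theta)/n),$$
where $\theta$ is the coefficient vector of $\Pi_kf$ and $\Sigma(\theta)\ge\sigma^2I$ is a polynomial in $\theta$. The vectors $\theta$ lie in a compact set $E_0\subset\mathbb R^{k+1}$.

Every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space [Nash (1956)]. We use this in place of a variance-stabilizing transformation. It gives an embedding $\Psi:\mathbb R^{k+1}\to\mathbb R^N$ with $D\Psi^{\mathsf T}D\Psi=\Sigma^{-1}$.

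Since $\mathbb R^{k+1}$ is contractible, there is a smooth orthonormal frame $F(z)$ for the normal spaces. The map $\chi(z,v)=\Psi(z)+F(z)v$ is a diffeomorphism on a neighborhood of $E_0\times\{0\}$. Adjoin an independent $v\sim N(0,I/n)$ to the observation $z$. With probability tending to one uniformly, $(z,v)$ lies in that neighborhood, where $\chi$ can be inverted.

Along any convergent sequence of parameters, the change of variables formula and Scheffé's lemma show that $\sqrt n\{\chi(z,v)-\Psi(\theta)\}$ converges in total variation to
$$N(0,\,D\Psi\,\Sigma\,D\Psi^{\mathsf T}+FF^{\mathsf T})=N(0,I).$$
By compactness, $\chi$ and $\chi^{-1}$ establish asymptotic equivalence of this factor with $N(\Psi(\theta),I/n)$.

Thus, for each fixed $k$, the drift $(\Psi(\theta),(f-\Pi_kf)/\sigma_n)$ achieves $\limsup_n\Delta\le\eta_k/\sigma$. Let $k=k_n\to\infty$ sufficiently slowly. $\square$

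REMARK 5.1. Let $\alpha>1/2$ and fix $\sigma\in(0,\infty)$. Then the drift (2.5) does not give equivalence on $\Theta$.

To see this, take $q_\theta\propto\exp(\theta\cos\pi x)$ and $T_\theta=x+\sigma^2q_\theta'/q_\theta$. For $\theta$ near a small $\theta_0>0$, these arise in Lemma 2.1 from densities in $\Theta$. Let $\chi_\theta=x+(\theta-\theta_0)v$, where $v$ is smooth with compact support in $(0,1)$. The regression with design density $(q_\theta\circ\chi_\theta)\chi_\theta'$ and regression function $T_\theta\circ\chi_\theta$ has the same ordered responses, in law, for every $v$. With $a=\partial_\theta\log q_\theta$, its Fisher information per pair at $\theta_0$ is
$$I(v)=\int\{a+(qv)'/q\}^2q+\sigma^{-2}\int(\sigma^2a'+T'v)^2q.$$
The term linear in $v$ is $2\int a'\tau'vq$, and $a'\tau'\not\equiv0$. Hence $I(v)<I(0)$ for some $v$.

Now compare $\theta_0$ with $\theta_0+n^{-1/2}$. The affinity in $\mathscr R_{n,\sigma}$ has lower limit at least $e^{-I(v)/8}$. In $\mathscr P_{n,\sigma}$, and hence in $\mathscr G_n(\psi^\sigma)$ by Lemma 4.4, it tends to the smaller number $e^{-I(0)/8}$.

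The results of the two sections combine as follows.

THEOREM 5.2. *Let $1/2<\alpha\le1$. There are families of drifts $\psi^{n,\sigma}$, indexed by $\Theta_{\alpha,B}$, such that*
$$\sup_{\sigma\ge0}\Delta(\mathscr R_{n,\sigma},\mathscr G_n(\psi^{n,\sigma}))\to0.$$

PROOF. Otherwise $\inf_\psi\Delta(\mathscr R_{n,\sigma_n},\mathscr G_n(\psi))$ stays away from zero along a subsequence on which $\sigma_n$ converges in $[0,\infty]$. This contradicts Theorem 4.1 or Theorem 5.1. $\square$

Although these drifts are not all explicit, the testing distances they produce have one description. Let $K$ denote Kullback–Leibler divergence. Let $d_W$ be the quadratic Wasserstein distance, that is, the $L^2$ distance between quantile functions. Define
$$D_\sigma(p_0,p_1)=\inf_{\nu_0,\nu_1}\Big\{K(\nu_0,p_0)+K(\nu_1,p_1)+\frac{d_W^2(\nu_0,\nu_1)}{4\sigma^2}\Big\},\tag{5.3}$$
where $\nu_0,\nu_1$ range over probability measures on $[0,1]$. Then $2(1-e^{-D_\sigma/2})$ is the squared Gaussian Hellinger–Kantorovich distance for the ground metric $|x-y|/(2\sigma)$ [Liero, Mielke and Savaré (2018), Section 7.8]. Only the definition (5.3) is used below.

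THEOREM 5.3. *If $1/2<\alpha\le1$, then*
$$\sup_{\sigma>0}\ \sup_{p_0,p_1\in\Theta}\Big|\mathrm{TV}(P_{p_0},P_{p_1})-\Big\{2\Phi\big(\sqrt{nD_\sigma(p_0,p_1)}\big)-1\Big\}\Big|\to0.$$

PROOF. Write $\mathrm{Aff}=\mathrm{Aff}(P_{p_0},P_{p_1})$. In (2.2), total variation is a uniformly continuous function of affinity. By Theorem 5.2, it is therefore enough to show that $\mathrm{Aff}-e^{-nD_\sigma/2}\to0$ along arbitrary sequences of $(\sigma,p_0,p_1)$. We may pass to subsequences.

First, for all $n$ and $\sigma>0$,
$$\mathrm{Aff}\ge e^{-nD_\sigma/2}.\tag{5.4}$$
Indeed, let $\nu_0,\nu_1$ have finite cost in (5.3), with quantile functions $g_0,g_1$. Let $P^*$ be the law of (0.1) with regression function $\bar g=(g_0+g_1)/2$. Compare the pair $(g_j(U),\bar g(U)+\sigma\varepsilon)$ with the pair $(X,X+\sigma\varepsilon)$, where $X\sim p_j$. The divergence between their laws is $K(\nu_j,p_j)+d_W^2(\nu_0,\nu_1)/(8\sigma^2)$.

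Sorting $n$ copies by the first coordinate and keeping the second produces $P^*$ and $P_{p_j}$, respectively. Now (5.4) follows from data processing and the general inequality
$$-2\log\mathrm{Aff}\le K(P^*,P_{p_0})+K(P^*,P_{p_1}).$$

For the opposite bound, suppose first that $\sigma_n\to0$ or $\sigma_n\to\infty$. By Theorem 4.2, $\mathrm{Aff}=a^n+o(1)$, where
$$a=\int\sqrt{q_0q_1}\,\exp\{-(T_0-T_1)^2/(8\sigma^2)\}.$$
Let $q^*$ be the integrand divided by $a$, and let $\nu_j$ be the image of $q^*$ under $T_j$. Then
$$D_\sigma\le K(q^*,q_0)+K(q^*,q_1)+\int\frac{(T_0-T_1)^2}{4\sigma^2}\,q^*=-2\log a.$$
Hence $a^n\le e^{-nD_\sigma/2}$, as required.

Suppose next that $\sigma_n$ has a finite positive limit, and put $h=f_1-f_0$. If $\sqrt n\|h\|\to\infty$, the statistic $\int h\,dZ$ in (5.1) separates the two laws. Then $\mathrm{Aff}\to0$, and (5.4) finishes the argument.

Otherwise we may assume that $\sqrt n\|h\|$ is bounded. Equicontinuity gives $\|h'\|_\infty\to0$, so we may replace $f_1'$ by $f_0'$ in the noise of (5.1) at a cost $o(1)$. Therefore
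$$\mathrm{Aff}=e^{-n\langle h,\varphi\rangle/8}+o(1),\qquad \varphi=\{\sigma_n^2I+\operatorname{Cov}(f_0'W^0)\}^{-1}h.$$
Put $v(t)=\int_0^1(s\wedge t-st)f_0'(s)\varphi(s)\,ds$. Then $v(0)=v(1)=0$, $-v''=f_0'\varphi$, and $\sqrt n\|v'\|_\infty$ is bounded. Moreover,
$$h=\sigma_n^2\varphi+f_0'v,\qquad \langle h,\varphi\rangle=\sigma_n^2\|\varphi\|^2+\|v'\|^2.$$
For large $n$, let $\nu_0$ and $\nu_1$ have quantile functions $f_0(t+v(t)/2)$ and $f_1(t-v(t)/2)$. Then
$$K(\nu_j,p_j)=-\int\log(1\pm v'/2)=\|v'\|^2/8+o(1/n),$$
$$d_W(\nu_0,\nu_1)=\|h-f_0'v\|+o(n^{-1/2})=\sigma_n^2\|\varphi\|+o(n^{-1/2}).$$
It follows that $nD_{\sigma_n}\le n\langle h,\varphi\rangle/4+o(1)$, which completes the proof. $\square$

Corollary 4.2 determined when (0.1) reduces to density estimation. We close with the other end of the family, which was the question of Brown and Low.

COROLLARY 5.1. *Let $0<\alpha\le1$ and $\sigma_n>0$. On $\Theta$, the experiment $\mathscr R_{n,\sigma_n}$ is asymptotically equivalent to the regression white noise model $dZ=f\,dt+\sigma_nn^{-1/2}dW$ if and only if $\sigma_n\to\infty$.*

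PROOF. We have $E\|f(U_{(\lceil n\,\cdot\,\rceil)})-f\|^2\le C/n$. By (5.2) and (2.2), the distance between the two experiments is at most $C/\sigma_n$.

Conversely, suppose that $\sigma_n$ is bounded along a subsequence. Let $p_a$ have quantile function $t+a\sin\pi t$, and take $a=\sigma_n/\sqrt n$. In the white noise model, the affinity between $p_0$ and $p_a$ is $e^{-1/16}$. Choosing $\nu_0=p_0$ and $\nu_1=p_{\lambda a}$ in (5.3) gives
$$nD_{\sigma_n}(p_0,p_a)\le C(1-\lambda)^2+\lambda^2/8.$$
For a fixed $\lambda$ slightly less than 1, the right side is less than $1/8$. The proof of (5.4) did not use $\alpha>1/2$, so the affinity in $\mathscr R_{n,\sigma_n}$ exceeds $e^{-1/16}$ by a fixed amount. $\square$
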